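# Tight Analysis of Schedule-Free Averaging on Convex Objectives

Claude

*Autonomous unpublished manuscript*

## Abstract

The Schedule-Free (SF) method returns a running average of its iterates. For interpolation parameter $\beta=1$, Brown [1] bounded the smallest squared gradient norm of this average by $O(1/\log T)$ on smooth, lower-bounded objectives, and conjectured that the true rate is $O(1/T)$. We show that the logarithmic rate cannot be improved, even with convexity. On smooth convex objectives with a bounded initial function gap, the worst-case rate is $\Theta(1/\log T)$ for every fixed $\beta\in[0,1]$, and the hard instances have dimension six. For averaging weights $t^{-\alpha}$ with $0<\alpha<1$, the convex rate is $\Theta(T^{-\min\{1,\,2-2\alpha\}})$, again for every fixed $\beta$. The upper bounds come from a potential built on averaged tangent planes. Finally, with the linearly growing stepsize proposed in [1], the gradient norm stays bounded away from zero on a fixed convex function in dimension three.

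## 1 Introduction

Stepsize schedules usually require the length of a run to be chosen in advance. The Schedule-Free method of Defazio et al. [2] replaces the schedule by averaging. It takes gradients along one sequence $y_t$ and returns another, the average $x_t$. It is natural to ask how much stationarity is lost in returning the average.

Brown [1] studied this question assuming only smoothness and a lower bound on the objective. For $\beta=1$, he gave the rates $O(1/\log T)$ for uniform averaging, $O(T^{-(1-\alpha)})$ for polynomial averaging, and $O(\log T/T)$ for a growing stepsize under an extra assumption on the iterates. His main open question was whether the first rate improves to $O(1/T)$. Chae and Kim [3] later obtained $O(1/T)$ at the points $y_t$ when $\beta<1$. They also found numerically that $x_t$ can behave worse on nonconvex objectives.

One might blame nonconvexity, since an average of good points then need not be good. Our contribution is to determine the worst-case rate at $x_t$ on convex objectives, for every fixed $\beta$ and every $\alpha\in(0,1]$. Convexity improves Brown's exponent for each $\alpha<1$, but it does not improve the rate for uniform averaging. This holds even for plain gradient descent: its iterates have rate $O(1/T)$, while their running averages have worst-case rate $\Theta(1/\log T)$.

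## 2 Preliminaries and Notation

Norms are Euclidean, $a_+=\max\{a,0\}$, and $f^*=\inf f$. We identify $\mathbb C$ with $\mathbb R^2$. Gradients are exact.

**Assumption 1.**

1. **Smoothness:** $f:\mathbb R^d\to\mathbb R$ has an $L$-Lipschitz gradient.
2. **Bounded gap:** $f(x_0)-f^*\le\Delta$.
3. **Convexity:** $f$ is convex.

The first two items are the setting of [1]. We do not bound the distance to a minimizer.

We use two standard facts. An $L$-smooth convex function satisfies [4, Theorem 2.1.5]
$$f(x)\ge f(y)+\langle\nabla f(y),x-y\rangle+\tfrac1{2L}\|\nabla f(x)-\nabla f(y)\|^2.\tag{1}$$
For a finite convex $\Phi$ and $\tau>0$, the Moreau envelope $\Phi_\tau(Y)=\min_P\{\Phi(P)+\|Y-P\|^2/(2\tau)\}$ is convex and $(1/\tau)$-smooth, and [5]
$$\nabla\Phi_\tau(Y)=G\iff G\in\partial\Phi(Y-\tau G).\tag{2}$$
All proofs are in the appendices.

## 3 Related Work

### 3.1 Overview of Schedule-Free

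Starting from $z_0=x_0$, with $g_t=\nabla f(y_t)$, SF runs
$$y_t=(1-\beta)z_t+\beta x_t,\qquad z_{t+1}=z_t-\eta_tg_t,\qquad x_{t+1}=(1-c_{t+1})x_t+c_{t+1}z_{t+1}.\tag{3}$$
We take $\beta\in[0,1]$ and $c_t=t^{-\alpha}$ with $\alpha\in(0,1]$. Put $b=1-\beta$, $m_t=1/c_t$ and $v_t=x_t-x_{t-1}$, with $m_0=1$ and $v_0=0$. Then
$$z_t-x_t=(m_t-1)v_t,\qquad m_{t+1}v_{t+1}=(m_t-1)v_t-\eta_tg_t,\qquad y_{t+1}-y_t=\beta v_{t+1}-b\eta_tg_t.\tag{4}$$

### 3.2 Polyak–Ruppert averaging

For $\beta=0$ and $\alpha=1$, $x_t$ is the uniform average of gradient descent. Luner and Grimmer [6] showed that, for common stepsize choices, averaging worsens the exact guarantees of gradient descent on smooth convex functions. Their setting bounds the initial distance. Under a bound on the initial gap, gradient descent has squared gradient norm $O(L\Delta/T)$, and the horizon-dependent method of Kim and Fessler [7] attains $O(L\Delta/T^2)$.

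### 3.3 Heavy-ball momentum

For $\beta=1$, (4) is a heavy-ball method whose momentum tends to one. With constant parameters, heavy ball can cycle [8, 9]. Our Theorem 2 adapts the roots-of-unity cycles of Goujaud, Taylor and Dieuleveut [9] to varying momentum and a start from rest.

Ma and Zhang [10] prove a polynomial lower bound on the last function value for arbitrary heavy-ball schedules, with bounded initial distance. Morteza [11] constructs nonconvergent trajectories of the Nesterov flow. Both use one-sided convex couplings to pass motion between coordinates, as our Claim 5 does.

### 3.4 Back to Schedule-Free

The convex guarantees of [2] depend on the initial distance, so they do not conflict with our lower bounds. Ahn, Magakyan and Cutkosky [12] treat nonsmooth nonconvex objectives with specially chosen, randomized parameters.

The closest works are [1] and [3]. The energy estimate in our Claim 1 is a variant of their Lyapunov arguments. We also use the known fact that $x_t$ is a convex combination of $x_{t-1}$ and $y_t$; see [3, Section 6].

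### 3.5 The Performance Estimation Problem (PEP) framework

PEP computes finite-horizon worst cases by optimizing over points, gradients and values that some function interpolates [13, 14]. The conjecture in [1] rests on such computations for $T\le100$. However, the plotting code there multiplies the relevant curve by $t^{1-\alpha}$, which equals one at $\alpha=1$. Boundedness of that curve therefore does not indicate a $1/T$ rate.

We interpolate explicitly for every $T$. Our tools are a maximum of affine functions, as in Rockafellar's theorem on cyclic monotonicity [15], and the passage between smooth and nonsmooth interpolation used in [14].

## 4 Lyapunov framework and hard instances

For a constant stepsize $\eta\in(0,1/L]$, define
$$\mathcal R_T=\sup\ \min_{0\le t\le T}\|\nabla f(x_t)\|^2,\qquad \Sigma_T=\sum_{t=1}^Ttc_t^2,\tag{5}$$
where the supremum is over all $d$, $f$ and $x_0$ satisfying Assumption 1. Implicit constants may depend on $\alpha$, $\beta$ and $\eta L$, but not on $T$ or $\Delta$.

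The velocity $v_{t+1}$ is a negative multiple of a weighted average $p_t$ of past gradients. We average the tangent planes of $f$ with the same weights, in the spirit of estimate sequences [4]. Our potential combines $\|p_t\|^2$ with the heights of $f$ above this averaged plane at $x_t$ and $y_t$. It is both nonincreasing and summable, which gains the factor $t$ below.

**Lemma 1.** *Let Assumption 1 hold and let $\eta\le1/L$. For every $\beta\in[0,1]$,*
$$\sum_{t\ge2}\min\{1,tc_t^2\}\,\|\nabla f(x_t)\|^2\le C_\alpha\,\Delta/\eta,$$
*where $C_\alpha$ depends only on $\alpha$.*

**Lemma 2.** *For every $T\ge2$ there is an instance of Assumption 1 on $\mathbb R^6$, with its minimum attained, such that*
$$\min_{0\le t\le T}\|\nabla f(x_t)\|^2=\Omega\big(\Delta/(\eta\Sigma_T)\big).$$

For Lemma 2 we add a coordinate that acts as a clock. It lets one convex function exert a prescribed, slowly varying force on the other coordinates, at a cost of $O(\Sigma_T)$ in function value.

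For $\beta<1$, this force drives $x_t$ and $y_t$ along separated spirals. We place a large gradient on the first spiral without affecting the second. For $\beta=1$ the two sequences coincide. The force then drives one coordinate into repeated collisions that keep an oscillator in motion.

### 4.1 Constant stepsize and uniform averaging

**Theorem 1.** *Let $c_t=1/t$. For every fixed $\beta\in[0,1]$ and $\eta\in(0,1/L]$,*
$$\mathcal R_T=\Theta\big(L\Delta/\log T\big).$$

At $\beta=1$, this shows that the rate in [1, Theorem 3] is tight and that the conjectured $O(1/T)$ rate is false. Reaching $\|\nabla f(x_t)\|\le\varepsilon$ takes $\exp(\Theta(L\Delta/\varepsilon^2))$ steps in the worst case. For fixed $\beta<1$, the sequence $y_t$ of the same run needs only $O(L\Delta/\varepsilon^2)$ steps [3].

### 4.2 Linearly growing stepsize

The $O(\log T/T)$ bound in [1, Theorem 4] assumes that $\|z_t-x_t\|^2\le D^2(t+1)$ for some $D$. That assumption is supported there by numerical evidence. It can fail, and without it there is no convergence guarantee.

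**Theorem 2.** *Let $\beta=1$, $c_t=1/t$ and $\eta_t=\eta_0(t+1)$. For all $\eta_0,L>0$ there are a convex $L$-smooth $f:\mathbb R^3\to\mathbb R$ with a minimizer, and a starting point, such that*
$$\inf_{t\ge0}\|\nabla f(x_t)\|>0\qquad\text{and}\qquad\lim_{t\to\infty}\|z_t-x_t\|/t>0.$$

### 4.3 Constant stepsize with polynomial averaging

**Theorem 3.** *Let $c_t=t^{-\alpha}$. For every fixed $\beta\in[0,1]$ and $\eta\in(0,1/L]$,*
$$\mathcal R_T=\begin{cases}\Theta(L\Delta/T),&0<\alpha\le1/2,\\[2pt]\Theta\big(L\Delta/T^{2(1-\alpha)}\big),&1/2<\alpha<1.\end{cases}$$

Thus the average keeps the rate of gradient descent exactly when $\alpha\le1/2$. The improvement over [1, Theorem 5] does require convexity, as a simpler example shows.

**Proposition 4.** *Let $\beta=1$ and $0<\alpha<1$. If convexity is dropped from Assumption 1, the supremum in (5) is $\Omega(L\Delta/T^{1-\alpha})$.*

## 5 Discussion and future work

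The constant-step convergence rates of [1] for decreasing weights are tight under its assumptions, and its growing-step rate needs the extra hypothesis. Convexity doubles the polynomial exponent, up to the limit $1/T$, and leaves the logarithmic rate unchanged.

The constant in Lemma 2 depends on $\beta$, so our theorems do not cover choices of $\beta$ that depend on $t$ or $T$. The instances in that lemma depend on the horizon, whereas the instance in Theorem 2 does not. We do not know the smallest dimension in which Theorem 1 holds.

## Appendix A. Potential Function Descent

For constant stepsizes we replace $f$ by $\eta f$. Thus $\eta=1$ and $L\le1$, and $\Delta$ stands for the original $\eta\Delta$. In particular, (1) holds with $1/2$ in place of $1/(2L)$.

Define $N_0=1$, $p_0=g_0$ and, for $t\ge1$,
$$\rho_t=c_tN_{t-1},\qquad N_t=1+(1-c_t)N_{t-1},\qquad\gamma_t=1/N_t,\qquad p_t=(1-\gamma_t)p_{t-1}+\gamma_tg_t.$$

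### A.1 Claim 1

**Claim 1.** *For $t\ge1$ we have $\frac12\le\rho_t\le1$, $\frac{m_t}2\le N_t\le m_t$ and $0\le N_t-N_{t-1}\le1$. For $t\ge2$ we have $0\le\rho_{t+1}-\rho_t\le c_{t+1}$. For arbitrary inputs $g_t$ in (3),*
$$v_t=-\rho_tp_{t-1},\qquad\sum_{t=1}^T\|v_t\|^2\le\sum_{t=0}^{T-1}\|g_t\|^2.$$
*If $g_t=\nabla f(y_t)$ and Assumption 1 holds, then $\sum_{t\ge0}\|p_t\|^2\le8\Delta$.*

*Proof.* The increments $\mu_t=m_{t+1}-m_t$, $t\ge1$, lie in $[0,1]$ and are nonincreasing. We have $\rho_1=1$, $\rho_2=1/(1+\mu_1)$ and
$$m_{t+1}\rho_{t+1}=N_t=1+(m_t-1)\rho_t.$$
The map $\rho_t\mapsto\rho_{t+1}$ is nondecreasing and fixes $1/(1+\mu_t)$. By induction, $\rho_t\le1/(1+\mu_t)$ for $t\ge2$. Hence $m_{t+1}(\rho_{t+1}-\rho_t)=1-(1+\mu_t)\rho_t\in[0,1]$ for these $t$. The bounds on $N_t$ follow from the display and from $N_t-N_{t-1}=1-\rho_t$.

Induction in (4) gives $m_{t+1}v_{t+1}=-N_tp_t$. Also, by (4), Young's inequality and $m_t\le m_{t+1}$,
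$$\langle g_t,v_{t+1}\rangle\le\tfrac{m_t-1}2\|v_t\|^2-\tfrac{m_{t+1}-1}2\|v_{t+1}\|^2-\|v_{t+1}\|^2.\tag{6}$$
Summing and applying Cauchy–Schwarz proves the bound on $\sum\|v_t\|^2$.

Finally, $y_{t+1}-y_t+g_t=\beta(v_{t+1}+g_t)$. Smoothness gives
$$f(y_{t+1})-f(y_t)\le\tfrac{\beta^2}2\|v_{t+1}+g_t\|^2-\tfrac12\|g_t\|^2\le\langle g_t,v_{t+1}\rangle+\tfrac12\|v_{t+1}\|^2.$$
With (6), this yields $\sum\|v_t\|^2\le2\Delta$. Now use $\rho_t\ge1/2$. ∎

### A.2 Claim 2

Let $\Gamma_0$ be the tangent plane of $f$ at $y_0$, and set
$$\Gamma_t(x)=(1-\gamma_t)\Gamma_{t-1}(x)+\gamma_t\big(f(y_t)+\langle g_t,x-y_t\rangle\big).$$
Its gradient is $p_t$. Let $S_t$ be the variance of $g_0,\dots,g_t$ under the same weights. With $e_t=g_t-p_{t-1}$, we have $S_0=0$ and $S_t=(1-\gamma_t)(S_{t-1}+\gamma_t\|e_t\|^2)$. Averaging (1) gives
$$f(x)-\Gamma_t(x)\ge\tfrac12\|\nabla f(x)-p_t\|^2+\tfrac12S_t.\tag{7}$$

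Put $\epsilon=(1-2^{-\alpha})/4$ and
$$B_t=(f-\Gamma_t)(y_t),\quad Q_t=(f-\Gamma_t)(x_t),\quad U_t=B_t-\tfrac14S_t+\epsilon bQ_t,\quad J_t=\tfrac14B_t+\epsilon Q_t.$$
By (7), $0\le U_t\le4J_t$. Also $U_1=0$, since $\gamma_1=1$ and $x_1=y_1$.

**Claim 2.** *There are numbers $K_t\in[m_t/8,m_t]$, with $0\le K_{t+1}-K_t\le2$, such that for $t\ge2$*
$$U_t+c_tJ_t\le U_{t-1}+K_t\pi_t,\qquad\text{where }\pi_t=\|p_{t-1}\|^2-\|p_t\|^2.$$

*Proof.* Write $B^-=(f-\Gamma_{t-1})(y_t)$. Then $B_t=(1-\gamma_t)B^-$, and $B^-\ge\frac12(\|e_t\|^2+S_{t-1})$ by (7). Since $p_t=p_{t-1}+\gamma_te_t$,
$$-\langle e_t,p_{t-1}\rangle=\tfrac{N_t}2\pi_t+\tfrac{\gamma_t}2\|e_t\|^2.\tag{8}$$

*The height at $y_t$.* Put $e'=g_{t-1}-p_{t-1}$ and $s_t=\beta\rho_t+b\in[\frac12,1]$. Then $y_t-y_{t-1}=-s_tp_{t-1}-be'$. Applying (1) with $x=y_{t-1}$ and $y=y_t$ gives
$$B^--B_{t-1}\le\langle e_t,y_t-y_{t-1}\rangle-\tfrac12\|e_t-e'\|^2\le-s_t\langle e_t,p_{t-1}\rangle.$$
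Combining this with (8) and the recursion for $S_t$,
$$\begin{aligned}(B_t-\tfrac14S_t)-(B_{t-1}-\tfrac14S_{t-1})&\le-\gamma_tB^-+\tfrac{\gamma_t(1+\gamma_t)}4\|e_t\|^2+\tfrac{\gamma_t}4S_{t-1}+\tfrac{s_tN_t}2\pi_t\\&\le-\tfrac{\gamma_t}2B_t+\tfrac{s_tN_t}2\pi_t.\end{aligned}\tag{9}$$

*The height at $x_t$.* Put $k=b(m_t-1)$, so that $(1+k)x_t=y_t+kx_{t-1}$. Convexity of $f-\Gamma_t$ gives
$$(1+k)Q_t\le B_t+kQ_{t-1}+k(\Gamma_{t-1}-\Gamma_t)(x_{t-1}).$$
The affine function $\Gamma_{t-1}-\Gamma_t$ has gradient $-\gamma_te_t$ and value $-\gamma_tB^-$ at $y_t$. Moreover $x_{t-1}-y_t=n_tp_{t-1}$, where $n_t=\beta\rho_t+bN_{t-1}\le N_t$. By (8),
$$(\Gamma_{t-1}-\Gamma_t)(x_{t-1})=-\gamma_tB^-+\tfrac{n_t\gamma_t^2}2\|e_t\|^2+\tfrac{n_t}2\pi_t\le\tfrac{n_t}2\pi_t.$$
Dividing by $m_t-1>0$, we obtain
$$b(Q_t-Q_{t-1})\le\frac{B_t-Q_t}{m_t-1}+\frac{bn_t}2\pi_t.\tag{10}$$

Add $\epsilon$ times (10) to (9). Use $\gamma_t\ge c_t$ and $c_t\le1/(m_t-1)\le c_t/(4\epsilon)$. This proves the inequality with $K_t=(s_tN_t+\epsilon bn_t)/2$. Claim 1 gives the stated properties of $K_t$. ∎

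### A.3 Lemma 1

*Proof.* Sum Claim 2 by parts. Since $U_1=0$ and $K_2\le2$,
$$\sum_{t\ge2}c_tJ_t\le2\sum_{t\ge1}\|p_t\|^2\le16\Delta.$$
Define the potential
$$V_1=\|p_1\|^2,\qquad V_t=\|p_t\|^2+U_t/K_t\quad(t\ge2).$$
Because $U_t/K_t\le32c_tJ_t$, we have $\sum_tV_t\le520\Delta$. Dividing Claim 2 by the nondecreasing $K_t\le m_t$ gives $V_t+c_t^2J_t\le V_{t-1}$. Therefore
$$\sum_{t\ge2}(t-1)c_t^2J_t\le\sum_{t\ge2}(t-1)(V_{t-1}-V_t)\le520\Delta.$$
By (7), $\|\nabla f(x_t)\|^2\le2\|p_t\|^2+4J_t/\epsilon$. The sum in the lemma is thus at most $(16+4160/\epsilon)\Delta$. Undoing the normalization finishes the proof. ∎

## Appendix B. Hard Instances

We keep $\eta=1$ and put $\tau=2/L$. Other auxiliary symbols are defined afresh.

Let $H:\mathbb R^k\to[0,\infty)$ be convex and $(L/2)$-smooth. For a path $(\xi_t)_{t\ge0}$ in $\mathbb R^k$, define
$$\zeta_0=\xi_0,\quad\zeta_t=\xi_{t-1}+m_t(\xi_t-\xi_{t-1}),\quad u_t=\beta\xi_t+b\zeta_t,\quad q_t=\zeta_t-\zeta_{t+1}-\nabla H(u_t).$$
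If SF starts at $\xi_0$ and receives the gradients $\nabla H(u_t)+q_t$, then $(x_t,y_t,z_t)=(\xi_t,u_t,\zeta_t)$. Call the path *admissible* if, for all $1\le s\le t$,
$$\|u_t-u_{t-1}\|+\|q_{t-1}\|=O(t^{-\alpha/2}),\qquad\sum_{j=s}^t\|q_j-q_{j-1}\|=O\Big(s^{-\alpha/2}+\sum_{j=s}^tj^{-3\alpha/2}\Big).\tag{11}$$
Changing finitely many points preserves admissibility. Our paths will not depend on $T$. Put $\hat u_t=u_t-\tau q_t$.

For positive nonincreasing numbers $F_t$, the *clock* $r_t$ is the $y$-sequence of scalar SF started at $0$ with gradients $-F_t$. By (4) and Claim 1,
$$r_t-r_{t-1}\ge F_{t-1}/2,\qquad\sum_{t=1}^T(r_t-r_{t-1})^2\le\sum_{t=0}^{T-1}F_t^2.\tag{12}$$

### B.1 Claim 3: realizing a path

**Claim 3.** *Let $(\xi_t)$ be admissible and let $\kappa>0$. Let $\psi_s:\mathbb R^k\to[0,\infty)$ be convex functions with*
$$\psi_s(\hat u_j)\le\big(\kappa(s+1)^{-\alpha/2}\|\hat u_j-\hat u_s\|-1\big)_+\qquad(j,s\ge0).$$
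*For every $T\ge2$ there are affine functions $\ell_0,\dots,\ell_T$ on $\mathbb R\times\mathbb R^k$, with gradients $(-F_s,q_s)$ and $F_s>0$, for which the following holds. Set*
$$\Phi(r,u)=\max\Big\{\psi_T(u),\ \max_{0\le s\le T}\big[\ell_s(r,u)+\psi_s(u)\big]\Big\},\qquad f(r,u)=\Phi_\tau(r,u)+H(u).$$
*Then $f$ is nonnegative, convex and $L$-smooth, and $f(0,\xi_0)=O(\Sigma_T)$. For SF started at $(0,\xi_0)$ and $t\le T$, the $u$-component of $x_t$ is $\xi_t$, and $\nabla_uf(y_t)=\nabla H(u_t)+q_t$.*

*Proof. The clock.* Let $A$ be a large constant, chosen independently of $T$. Put $\Lambda=T^{(1-\alpha)/2}$ and
$$a_t=\|q_t-q_{t-1}\|+t^{-3\alpha/2},\qquad F_t=A\Lambda(t+4\tau)^{-\alpha/2}+\Lambda^{-1}\sum_{j=t+1}^Ta_j.$$
By (11), for large $A$ we have $\|q_t\|\le F_t$ and
$$F_{t-1}-F_t\le F_{t-1}/(8\tau)+a_t\le F_{t-1}/(4\tau).$$
Define $G_t=(-F_t,q_t)$ and $P_t=(r_t,u_t)-\tau G_t$. Write $\mathrm dP_i=P_i-P_{i-1}$, and similarly $\mathrm dG_i$.

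By (12), the first coordinate of $\mathrm dP_i$ is at least $F_{i-1}/4\ge A\Lambda i^{-\alpha/2}/C_1$. Its remaining part has norm at most $C_1i^{-\alpha/2}$. Here $C_1$ is independent of $A$ and $T$. The first coordinate of $\mathrm dG_n$ is at least $a_n/\Lambda$, and its remaining part has norm at most $a_n$. With $A'=A/C_1-C_1>0$, we get for all $1\le n,i\le T$
$$\langle\mathrm dG_n,\mathrm dP_i\rangle\ge A'n^{-3\alpha/2}i^{-\alpha/2},\qquad\langle-G_T,\mathrm dP_i\rangle\ge0.\tag{13}$$

*Interpolation.* Define
$$\phi_T=0,\qquad\phi_i-\phi_{i-1}=\tfrac12\langle G_i+G_{i-1},\mathrm dP_i\rangle,\qquad\ell_s(P)=\phi_s+\langle G_s,P-P_s\rangle.$$
Fix $j$ and $s$, and let $D=\phi_j-\ell_s(P_j)$. Let $i_1,i_2,\dots$ be the list $s+1,\dots,j$ if $j>s$, and the list $s,s-1,\dots,j+1$ if $j<s$. The list is empty if $j=s$. Telescoping gives
$$D=\sum_\nu\Big\langle\tfrac12\mathrm dG_{i_\nu}+\sum_{\nu'<\nu}\mathrm dG_{i_{\nu'}},\ \mathrm dP_{i_\nu}\Big\rangle.\tag{14}$$
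By (13), $D\ge\frac{A'}2\sum_\nu i_\nu^{-\alpha/2}\sum_{\nu'\le\nu}i_{\nu'}^{-3\alpha/2}\ge0$.

Put $m=(s+1)^\alpha$, $\varepsilon=\min\{1/4,1/(2\kappa C_1)\}$ and $\nu_0=\lfloor\varepsilon m\rfloor$. For $\nu\le\nu_0+1$, the index $i_\nu$ lies in $[(s+1)/4,\,2(s+1)]$. So the terms with $\nu\le\nu_0$ contribute at most $2\varepsilon m^{1/2}$ to $\sum_\nu i_\nu^{-\alpha/2}$. For $\nu>\nu_0$, the inner sum above is at least $\varepsilon m^{-1/2}/3$. Hence, for large $A$,
$$\kappa m^{-1/2}\|\hat u_j-\hat u_s\|\le\kappa C_1\Big(2\varepsilon+\frac{6D}{A'\varepsilon}\Big)\le1+D.$$
It follows that $\ell_s(P_j)+\psi_s(\hat u_j)\le\phi_j$. By (13), $\ell_T(P_j)\ge0$, so also $\psi_T(\hat u_j)\le\phi_j$.

Thus $\Phi\ge\ell_j$ with equality at $P_j$, and $G_j\in\partial\Phi(P_j)$. By (2), $\nabla\Phi_\tau(r_j,u_j)=G_j$. Induction on $t$ now shows that SF follows the prescribed path.

*The gap.* We have $\|G_t\|\le2F_t$ and $\|\mathrm dP_i\|\le2(r_i-r_{i-1})$. By (12),
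$$f(0,\xi_0)\le\phi_0+\tfrac\tau2\|G_0\|^2+H(\xi_0)=O\Big(\sum_{t=0}^TF_t^2\Big).$$
Furthermore,
$$\sum_{s=1}^T\Big(\sum_{j=s}^Tj^{-3\alpha/2}\Big)^2\le2\sum_{j=1}^Tj^{-3\alpha/2}\sum_{i=1}^ji^{1-3\alpha/2}=O\Big(\sum_{j=1}^Tj^{2-3\alpha}\Big).$$
With (11), this gives
$$\sum_{t=0}^TF_t^2=O\Big(\Lambda^2\sum_{t=1}^Tt^{-\alpha}+\Lambda^{-2}\sum_{t=1}^Tt^{2-3\alpha}\Big).$$
This is $O(T^{2-2\alpha})$ for $\alpha<1$ and $O(\log T)$ for $\alpha=1$. In both cases it is $O(\Sigma_T)$. ∎

### B.2 Claim 4: separated spirals

**Claim 4.** *Let $\beta<1$. There are $t_1$ and $c>0$ with the following property. For each $T\ge2$, some convex $L$-smooth $f:\mathbb R^5\to\mathbb R$ and some $x_0$ satisfy $\min f=0$, $f(x_0)=O(\Sigma_T)$, and $\|\nabla f(x_t)\|\ge c$ for $t_1\le t\le T$.*

*Proof.* Take $H=0$ and write $u=(\omega,w)$, with $\omega\in\mathbb R\times\mathbb C$ and $w\in\mathbb R$. Let $\xi_0=0$ and $\xi_t=(\chi(t),0)$ for $t\ge1$, where
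$$\chi(t)=t^{\alpha/2}\big(1,e^{i\theta(t)}\big),\qquad\theta(t)=\int_1^ts^{-\alpha}\,ds.$$
Since $1/t\le t^{-\alpha}$, we have $\chi^{(j)}(t)=O(t^{\alpha/2-j\alpha})$ for each fixed $j$. The same bounds hold on $t\ge2$ for $\chi(t-1)+t^\alpha\int_0^1\chi'(t-s)\,ds$, which interpolates the $\omega$-component of $\zeta_t$. So $u_t-u_{t-1}$ and $q_t$ are $O(t^{-\alpha/2})$, and $q_t-q_{t-1}=O(t^{-3\alpha/2})$. The path is admissible.

Write $\hat u_s=(\omega_s,0)$. For $s\ge1$, put $\sigma_s=1+\frac{b\alpha}2s^{\alpha-1}\in[1,\frac32]$. Then
$$\omega_s=\chi(s)+bs^\alpha\chi'(s)+O(1)=s^{\alpha/2}\big(\sigma_s,(\sigma_s+ib)e^{i\theta(s)}\big)+O(1).$$
The $\sqrt2$-Lipschitz function $(\omega',\omega'')\mapsto|\omega''|-\omega'$ vanishes at every $\chi(t)$. At $\omega_s$ it is at least $b^2s^{\alpha/2}/4-O(1)$. This separates $\omega_s$ from the whole curve $\chi$ for large $s$. For the finitely many other $s$, we use $\|\chi(t)\|\to\infty$. Hence there are $t_1$ and $c'>0$ such that
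$$\|\chi(t)-\omega_s\|\ge\tau+c'(s+1)^{\alpha/2}\qquad(s\ge0,\ t\ge t_1).\tag{15}$$

Apply Claim 3 with $\kappa=(\tau+2)/c'$ and
$$\psi_s(\omega,w)=\big(\kappa(s+1)^{-\alpha/2}\|\omega-\omega_s\|-1+w\big)_+.$$
For fixed $\omega$, the resulting $f$ vanishes when $r$ and $-w$ are large.

Suppose that $t_1\le t\le T$ and that $G=\nabla f(x_t)$ has norm less than one. By (2), $G\in\partial\Phi(P)$ for a point $P$ within distance $\tau$ of $x_t$. By (15), the expression inside every $\psi_s$ is positive at $P$. No $\ell_s$ depends on $w$, so near $P$ the function $\Phi$ equals $w$ plus a function of $(r,\omega)$. The $w$-component of $G$ is therefore $1$, a contradiction. The claim holds with $c=1$. ∎

### B.3 Claim 5: a sustained oscillator

**Claim 5.** *The conclusion of Claim 4 also holds for $\beta=1$.*

*Proof.* Put $\lambda=L/6$. We choose small absolute constants $\epsilon,\sigma>0$ and then a large starting time $t_0$. Terms $o(1)$ tend to zero uniformly as $t_0\to\infty$. The function
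$$H_0(a,w)=\tfrac\lambda2\big(w^2+(a-\epsilon w)_+^2\big)$$
is convex and $(L/2)$-smooth. For a path $\xi_t=(a_t,\epsilon W_t)$, put $\varphi_t=(a_t-\epsilon^2W_t)_+$. Then
$$\nabla H_0(\xi_t)=\lambda\big(\varphi_t,\ \epsilon(W_t-\varphi_t)\big),\qquad\|\nabla H_0(\xi_t)\|\ge\lambda\epsilon|W_t|/\sqrt2.\tag{16}$$

Let $h_t=\sqrt{\lambda c_t}$ and $\theta_t=h_1+\dots+h_t$. Write $\dot a_t=(a_t-a_{t-1})/h_t$, and similarly $\dot W_t$. The two components of $q_t$ vanish, respectively, exactly when
$$\dot a_{t+1}=\mu_t\dot a_t-h_{t+1}\varphi_t,\qquad\dot W_{t+1}=\mu_t\dot W_t-h_{t+1}(W_t-\varphi_t),\tag{17}$$
where $\mu_t=(1-c_t)\sqrt{m_t/m_{t+1}}=1-O(c_t)$.

We impose the second equation for all $t\ge t_0$. The complex amplitude $E_t=e^{i\theta_t}(W_t+i\dot W_t)$ then satisfies, with an absolute implied constant,
$$E_{t+1}-E_t=ih_{t+1}e^{i\theta_t}\varphi_t+O\big(c_t(|E_t|+\varphi_t)\big).\tag{18}$$

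Fix $E^*\in\{10,10i\}$. We construct an admissible path with $|E_t-E^*|\le6$ for all $t\ge t_0$. Call $s$ a *departure time* if
$$|a_s+2|\le\tfrac12,\qquad|\dot a_s+1|\le\tfrac12,\qquad|E_s-E^*|\le3.$$
Choose $\xi_{t_0-1}$ and $\xi_{t_0}$ so that $t_0$ is a departure time, and set all earlier points to zero. From a departure time $s$, we reach another by a flight followed by a collision.

*Flight.* Write $E_s-E^*=|E_s-E^*|e^{i\vartheta}$. Let $n$ be the first integer with $n\ge s+\sigma m_s$ and $|e^{i(\theta_n+1)}-e^{i\vartheta}|\le h_s$. On $[s,2s]$, the increments of $\theta$ lie in $[h_s/2,h_s]$, and $1/h_s=o(m_s)$. So $M=n-s$ equals $(1+o(1))\sigma m_s$.

For $s-1\le t\le n$, let $a_t$ be the value of the cubic
$$a(t)=l(t)-(t-s)(n-t)k(t).$$
Here $l$ and $k$ are the affine functions determined by
$$l(s)=a_s,\quad l(n)=-1,\quad k(s-1)=\frac{l'-h_s\dot a_s}{M+1},\quad k(n-1)=\frac{h_n-l'}{M-1}.$$
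This preserves $a_{s-1}$ and $a_s$, and it gives $(a_n,\dot a_n)=(-1,1)$. Since $l'=O(1/M)=o(h_s)$, both displayed values of $k$ are positive and $O(h_s/M)$. In particular, $a_t\le-1$ for $s\le t\le n$.

Take $16\epsilon^2\le1$. Then $\varphi_t=0$ during the flight as long as $|E_t|\le16$. For small $\sigma$, induction in (18) shows that this bound persists and that $|E_t-E_s|\le C_0\sigma$ on $[s,n]$. Here and below, $C_0$ denotes an absolute constant.

*Collision.* Let $s'$ be the first time with $\theta_{s'}\ge\theta_n+\pi+3$. Then $s'-n=O(1/h_s)$, $s'\le2s$ and $\sum_{t=n}^{s'}c_t=o(1)$. For $n\le t<s'$, impose both equations in (17).

As long as $|E_t|\le16$, we have $|\varphi_t-(a_t)_+|\le16\epsilon^2$. So $(a_t,\dot a_t)$ follows Euler's scheme, with steps $h_{t+1}$, for
$$X''=-X_+,\qquad X(0)=-1,\qquad X'(0)=1,$$
up to an error per step of at most $C_0\big(\epsilon^2h_{t+1}+c_t(1+|a_t|+|\dot a_t|)\big)$. The solution is
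$$X(\theta)=\begin{cases}\theta-1,&0\le\theta\le1,\\\sin(\theta-1),&1\le\theta\le1+\pi,\\1+\pi-\theta,&\theta\ge1+\pi.\end{cases}$$
The vector field is $1$-Lipschitz and the time interval is bounded. By the discrete Grönwall inequality, $(a_t,\dot a_t)$ is within $C_0\epsilon^2+o(1)$ of $(X,X')(\theta_t-\theta_n)$. Summing (18) therefore gives
$$\Big|E_t-E_s-ie^{i\theta_n}\int_0^{\theta_t-\theta_n}e^{i\theta}X(\theta)_+\,d\theta\Big|\le C_0(\sigma+\epsilon^2)+o(1).$$
Choose the constants so that both of these error bounds are at most $1/2$.

The integral has modulus at most $2$. Hence $|E_t-E^*|\le6$, which maintains $|E_t|\le16$ by induction. At $t=s'$, the integral term, including its prefactor, equals $-\frac\pi2e^{i(\theta_n+1)}$. By the choice of $n$,
$$|E_{s'}-E^*|\le\big||E_s-E^*|-\tfrac\pi2\big|+\tfrac\pi2h_s+\tfrac12<3.$$
Also $(X,X')(\pi+3)=(-2,-1)$. For small $\epsilon$ and large $t_0$, $s'$ is therefore a departure time.

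*Admissibility.* During a collision, $q_t=0$. During a flight, the only nonzero component of $q_t$ is $\zeta(t)-\zeta(t+1)$, where
$$\zeta(t)=a(t-1)+t^\alpha\big(a(t)-a(t-1)\big).$$
The cubic satisfies $a^{(j)}=O(h_sm_s^{1-j})$ for $j=1,2,3$. Hence $\zeta'=O(h_s)$ and $\zeta''=O(h_s/m_s)$.

On the round $[s,s']$, therefore, the quantities $\|\xi_t-\xi_{t-1}\|$ and $\|q_t\|$ are $O(h_s)$. So is the total variation of $q_t$, including the jumps between phases. On the other hand, $\sum_{j=s}^{s'-1}j^{-3\alpha/2}=\Omega(h_s)$. Any time interval meets at most two rounds partially, so (11) holds.

*Two copies.* On $\mathbb R^4$, take the sum of two copies of $H_0$, with paths built for $E^*=10$ and $E^*=10i$. Their $W$-coordinates stay within $6$ of $10\cos\theta_t$ and $10\sin\theta_t$. At each time, one of them has modulus at least $10/\sqrt2-6>1$.

Apply Claim 3 with $\psi_s=0$. Since $x_t=y_t$ and $q_t\to0$, (16) gives $\|\nabla f(x_t)\|\ge\lambda\epsilon/2$ for $t_1\le t\le T$, with $t_1$ independent of $T$. Finally, $f(r,0)=0$ for large $r$. ∎

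### B.4 Lemma 2

*Proof.* Let the *ramp* $R_n:\mathbb R\to\mathbb R$ have minimum zero and derivative
$$R_n'(w)=-\min\{1,\ L(n+1/L-w)_+\}.$$
It is convex and $L$-smooth, and $R_n(0)=n+1/(2L)$. SF started at $0$ satisfies $x_t,y_t,z_t\le t$. Thus $|R_n'(x_t)|=1$ for $t\le n$.

Add $R_{t_1}$, in a sixth coordinate, to the function from Claim 4 or Claim 5. The sum has gap $O(\Sigma_T)$ and gradient norm $\Omega(1)$ at $x_0,\dots,x_T$.

To return to the original parameters, replace $f$ by $s^2f(\cdot/s)/\eta$ and $x_0$ by $sx_0$. The iterates are multiplied by $s$, the gradients by $s/\eta$, and the gap by $s^2/\eta$. Choose $s$ so that the gap equals $\Delta$. ∎

## Appendix C. Main Theorems

### C.1 Theorems 1 and 3

*Proof.* Since $tc_t^2=t^{1-2\alpha}$, we have $\sum_{t=1}^T\min\{1,tc_t^2\}=\min\{T,\Sigma_T\}$. Lemma 1 gives
$$\mathcal R_T=O\Big(\frac{\Delta}{\eta\min\{T,\Sigma_T\}}\Big).$$
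Lemma 2 gives $\mathcal R_T=\Omega(\Delta/(\eta\Sigma_T))$. The rescaled ramp $R_T$ gives $\mathcal R_T=\Omega(\Delta/(\eta T))$. Finally, $\Sigma_T=\Theta(\log T)$ for $\alpha=1$, and $\Sigma_T=\Theta(T^{2-2\alpha})$ for $\alpha<1$. ∎

### C.2 Theorem 2

*Proof.* Rescale so that $\eta_0=1$, and put $\tau=2/L$. By (4), the method is
$$v_{t+1}=\tfrac{t-1}{t+1}v_t-g_t,\qquad v_0=0.\tag{19}$$

*The orbit.* Let $\omega=e^{2\pi i/K}$ and $\lambda=2-\omega-\bar\omega$, with $K\ge3$ so large that $\tau\lambda<1$. Let $H$ be the Moreau envelope, with parameter $\tau$, of the nonnegative function $u\mapsto\lambda\max_j\langle\omega^j,u\rangle$ on $\mathbb C$. By (2), $\nabla H=\lambda\omega^j$ in a neighborhood of $\omega^j$.

Set $\xi_{-1}=\xi_0=0$ and $\xi_t=(1+k/t)\omega^t$ for $t\ge1$, where $k=1+(\omega-\bar\omega)/\lambda$. For $t\ge2$,
$$(t+1)\xi_{t+1}-2t\xi_t+(t-1)\xi_{t-1}=-(t+1)\lambda\omega^t.$$
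Since $\xi_t-\omega^t\to0$, the residuals
$$q_t=\tfrac{t-1}{t+1}(\xi_t-\xi_{t-1})-(\xi_{t+1}-\xi_t)-\nabla H(\xi_t)$$
vanish for $t\ge n$, once $n$ is large. We also take $n\ge\max\{100,4\tau\}$.

*Starting from rest.* Put $F_t=A(1-t/n)_+$. Let $r_t$ solve the scalar recursion (19) from $0$ with gradients $-F_t$. Then $r_1=A$, and for $t\ge1$
$$r_{t+1}-r_t=\frac1{t(t+1)}\sum_{j=1}^tj(j+1)F_j.$$
These increments are positive and tend to zero. They are at least $A/2$ for $t<n$: use the term $j=t$ if $t\le n/2$, and the terms $j\le n/2$ otherwise.

Set $G_t=(-F_t,q_t)$ and $P_t=(r_t,\xi_t)-\tau G_t$, so $G_t=0$ for $t\ge n$. If $i<t$ and $i\le n$, the first coordinate of $P_t-P_i$ is at least $A/4$. For $1\le j\le n$, the first coordinate of $G_j-G_{j-1}$ is $A/n$. All other coordinates are bounded independently of $A$ and $t$. For large $A$, it follows that
$$\langle G_j-G_{j-1},P_t-P_i\rangle\ge0\tag{20}$$
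for all these indices.

Define $\phi_s$ and $\ell_s$ by the formulas in the proof of Claim 3, with $T=n$. Put $\Phi=\max_{s\le n}\ell_s\ge\ell_n=0$. By (14) and (20), $G_t\in\partial\Phi(P_t)$ for $t\le n$. For $t>n$, (20) gives
$$\ell_s(P_t)=\ell_s(P_n)+\langle G_s,P_t-P_n\rangle\le0,$$
so again $G_t=0\in\partial\Phi(P_t)$.

The function $f(r,u)=\Phi_\tau(r,u)+H(u)$ is convex, $L$-smooth and nonnegative. It vanishes at $(r,0)$ for large $r$. By (2), SF started at the origin has $x_t=(r_t,\xi_t)$ for all $t$. The gradient norm is at least $A/n$ for $t<n$ and equals $\lambda$ afterwards. Finally, $\|z_t-x_t\|=(t-1)\|v_t\|$ and $\|v_t\|\to|\omega-1|>0$. ∎

### C.3 Proposition 4

*Proof.* Take $\eta=1$, $\lambda=L/2$ and $H(u)=\lambda|u|^2/2$ on $\mathbb C$. Use the path $\xi(t)=e^{i\theta(t)}$ with $\theta(t)=\sqrt\lambda\int_0^ts^{-\alpha/2}\,ds$. For $t\ge1$,
$$\xi^{(j)}=O(t^{-j\alpha/2}),\qquad t^\alpha\xi''+\lambda\xi=-\tfrac{i\alpha}2\sqrt\lambda\,t^{\alpha/2-1}\xi.$$
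For $t\ge2$, the residual $q_t$ of Appendix B is the value of
$$q(t)=(t^\alpha-1)\big(\xi(t)-\xi(t-1)\big)-(t+1)^\alpha\big(\xi(t+1)-\xi(t)\big)-\lambda\xi(t).$$
Taylor's formula gives $q(t)=O(t^{-\alpha/2})$ and $q'(t)=O(t^{-\alpha})$.

Let $r_t$ be the clock for $F_t=A(t+A)^{-\alpha/2}$, with $A\ge1$. By (12), $r_t-r_{t-1}\ge F_{t-1}/2\ge\sqrt A\,t^{-\alpha/2}/2$. Define three auxiliary functions.

- $Q:\mathbb R\to\mathbb C$ is piecewise cubic, with $Q(r_t)=q_t$ and $Q'(r_t)=0$ for $t\le T$, and is constant on each side of $[r_0,r_T]$. Then $|Q|\le\sup_t|q_t|$, $Q'=O(A^{-1/2})$ and $Q''=O(1/A)$.
- $R:\mathbb R\to\mathbb R$ has a piecewise linear derivative with $R'(r_t)=-F_t$. This derivative is constant before $r_0$. After $r_T$ it rises to zero with slope $L/4$ and stays there. Then $0\le R''\le\max\{2/A,L/4\}$.
- $\Pi:\mathbb C\to\mathbb C$ is smooth, compactly supported and equal to the identity on $|u|\le2$. By dilation, we arrange that $\sup_t|q_t|\cdot\|D^2\Pi\|_\infty\le L/8$.

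For a large $A$ independent of $T$, the function
$$f(r,u)=H(u)+R(r)+\langle Q(r),\Pi(u)\rangle$$
is $L$-smooth. Its gradient at $(r_t,\xi_t)$ is $(-F_t,\lambda\xi_t+q_t)$, so SF follows this path for $t\le T$. The gradient norm is $\Omega(1)$ along it, since $q_t\to0$ and every $F_t$ is positive. By (12), the gap is $O(1+\sum_{t\le T}F_t^2)=O(T^{1-\alpha})$. Rescaling as in Appendix B.4 completes the proof. ∎
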